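# Limits of Joint Estimation of Multiple Precision Matrices from Dependent Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene expression is often measured in $K$ tissues of the same $m$ subjects. We determine how much joint estimation of $K$ centered, well-conditioned Gaussian graphical models on $p$ genes can gain when the dependence between tissues is controlled one gene, or one pair of genes, at a time.

Let the data be jointly Gaussian, with each gene's cross-tissue correlation matrix of norm at most $\Lambda$. For recovering a graph of degree $s$, the effective number of tissues is then $\max\{1,K/(s\Lambda)\}$. The bounds match for every $K$, provided that $2\le s\le\sqrt p$, $m\ge8s$, the edge strength $\theta$ is small and $s\theta^2$ is bounded.

We also study the weaker dependence condition of Cai, Li, Liu and Xie (2016). For $K\le\log p$ and $m\ge K\log p\,\log^2(eK)$ we find the sharp recovery threshold. Their matrix $\ell_1$ norm factor cannot be removed, and no procedure attains their stated entrywise and recovery rates. For fixed degree, edge strength and dependence bound, their condition makes $K$ tissues worth only $\log K$ independent ones.

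KEYWORDS: Brascamp–Lieb inequality; Dependent samples; Graph recovery; Minimax lower bound; Precision matrices; Second-order cone programming

## 1. INTRODUCTION

The zeros of a Gaussian precision matrix encode conditional independence, and its nonzero entries define a graph. When several groups have similar graphs, pooling them should reveal edges too weak to be seen in any one group. This idea underlies the penalized likelihood methods of Guo, Levina, Michailidis et al. (2011) and Danaher, Wang and Witten (2014).

Cai, Li, Liu and Xie (2016), hereafter CLLX, quantified the gain. With total sample size $n$ and largest matrix $\ell_1$ norm $M_n$, they state the rate
$$M_n(\log K\cdot\log p/n)^{1/2} \tag{1}$$
for both entrywise estimation and graph recovery. Their groups need not be independent. Their Condition (C3) only bounds, entry by entry, the cross-group covariance of the estimating equations. This matters when the groups are tissues from the same subjects.

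The optimality results known to us concern independent groups. For a single graph, Ren, Sun, Zhang et al. (2015) removed $M_n$ from the recovery threshold. Honorio, Jaakkola and Samaras (2012) gave lower bounds for several independent tasks. Ren, Kang, Fan et al. (2019) obtained optimal edge tests for independent groups. Dependence has been handled through structural models, such as a Kronecker covariance (Zhou (2014)) or a sparse systemic layer (Xie, Liu and Valdar (2016)).

In this paper, we obtain matching upper and lower bounds without such structure, for precision matrices with bounded spectra.

1. **The norm factor is necessary.** Suppose $K\le\log p$ and $m\ge K\log p\,\log^2(eK)$. Under (C3) with bound $M_1$, the recovery threshold is $\{\min(K,M_1N^2)\log p/n\}^{1/2}$. Here $N$ is a norm that equals $M_n$ for identical matrices and is at most $\sqrt K M_n$ in general. Rate (1) is not attainable under the hypotheses of CLLX.

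2. **Dependence costs a factor of the degree.** For jointly Gaussian data, in the range of Theorem 3, the effective number of groups is divided by the degree $s$. Thus $s$ tissues can be no better than one, even when each gene's measurements are exactly independent across tissues.

3. **Without joint normality the gain can be logarithmic.** For fixed degree, edge strength and $M_1\ge7$, the number of subjects required under (C3) is of order $1+\log p/\log K$. For independent groups, order $1+\log p/K$ suffices.

Section 2 describes the model and two estimators. Section 3 contains the results, and Section 4 discusses their scope. Proofs follow the references.

## 2. METHODOLOGY

We write $|\cdot|_q$ for vector norms, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the matrix $\ell_1$ and spectral norms. For $x\in\mathbb R^K$, let $|x|_w=K^{-1/2}|x|_2$. Throughout, $p\ge256$ and $L=\log p$. Unless stated otherwise, the positive constants $c,C,C_0$ depend only on the eigenvalue bound $\kappa$ of Section 3.

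### 2.1 The Model

We observe $m$ independent copies of $X=(X^{(1)},\dots,X^{(K)})$, where $X^{(k)}\sim N_p(0,\Sigma^{(k)})$. The total sample size is $n=mK$. Let $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$, $\omega_{ij}=(\omega^{(k)}_{ij})_{k\le K}$ and $M_n=\max_k\|\Omega^{(k)}\|_1$.

The graph $\mathcal E$ joins $i\ne j$ when $\omega_{ij}\ne0$, and $S_j$ is the set of neighbors of $j$. The loss of CLLX is
$$\mathcal L(\hat\Omega)=\max_{i,j}|\hat\omega_{ij}-\omega_{ij}|_w .$$

### 2.2 A Constrained Minimization Method

For a $p\times K$ matrix $B=(\beta^{(1)},\dots,\beta^{(K)})$, define
$$N(B)^2=\min_\pi\max_k\sum_{a=1}^pB_{ak}^2/\pi_a,$$
where $\pi$ ranges over probability vectors and $0/0=0$. Variational norms of this kind are surveyed by Bach, Jenatton, Mairal et al. (2012).

Let $B_j$ collect the $j$-th columns of the $K$ precision matrices, and put $N(\Omega)=\max_jN(B_j)$. Then
$$M_n\le N(\Omega)\le\sqrt K M_n,\qquad N(\Omega)=M_n\ \text{ if }\ \Omega^{(1)}=\dots=\Omega^{(K)}.$$
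The first inequality is Cauchy–Schwarz. For the other claims, take $\pi_a=K^{-1}\sum_k|B_{ak}|/|\beta^{(k)}|_1$.

Let $\hat\Sigma^{(k)}$ be the sample second moment matrix. We estimate $B_j$ by solving
$$\min N(B)\quad\text{subject to}\quad\max_a\big|\big((\hat\Sigma^{(k)}\beta^{(k)}-e_j)_a\big)_{k\le K}\big|_w\le\lambda_n. \tag{2}$$
This is the program of CLLX, which extends that of Cai, Liu and Luo (2011), with a different objective. It remains a second-order cone program. Indeed, $N(B)\le t$ exactly when some $\pi\ge0$ has $\sum_a\pi_a\le t$ and $\sum_aB_{ak}^2/\pi_a\le t$ for all $k$.

### 2.3 Pooled Neighborhood Search

Fix a gene $j$. Let $\mathrm{RSS}_k(T)$ be the residual sum of squares from regressing it on the genes in $T$ within group $k$. Put $\ell_k(T)=\log\mathrm{RSS}_k(T)-\mathsf E\log\chi^2_{m-|T|}$, and estimate $S_j$ by
$$\hat S_j=\arg\min_{T\not\ni j,\ |T|\le s}\Big\{K^{-1}\sum_k\ell_k(T)+\tau|T|\Big\}. \tag{3}$$
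Misra, Vuffray and Lokhov (2020) used exhaustive neighborhood search for a single graph.

## 3. THEORETICAL PROPERTIES

### 3.1 Estimation Error Bounds

We use the following conditions. The last one keeps its label from CLLX.

**(A1).** The eigenvalues of every $\Omega^{(k)}$ lie in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge2$.

**(A2).** Every edge of $\mathcal E$ has $|\omega_{ij}|_w\ge\theta$, where $\theta>0$.

**(G).** $X$ is jointly Gaussian. For each gene $a$, the correlation matrix of $(X_a^{(1)},\dots,X_a^{(K)})$ has norm at most $\Lambda$, where $\Lambda\ge1$.

**(C3).** Let $Z_{ij}^{(k)}=X_i^{(k)}(\Omega^{(k)}X^{(k)})_j-I(i=j)$ and $Z_{ij}=(Z^{(k)}_{ij})_{k\le K}$. For all $i,j$, $\|\mathsf{Cov}(Z_{ij})\|_2\le M_1$, where $M_1\ge1$.

**Lemma 1.** *Conditions (A1) and (G) imply (C3) with $M_1=2\kappa^2\Lambda$.*

Theorems 1 and 2 concern the regime
$$K\le L,\qquad m\ge KL\log^2(eK), \tag{4}$$
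and the rate
$$\theta_*=\{\min(K,M_1M^2)\,L/n\}^{1/2}.$$

**Theorem 1.** *Assume (4).*

*(a) Under (A1) and (C3), let $\lambda_n=C_0(M_1L/n)^{1/2}$ with $C_0$ large enough. Then the solution of (2) satisfies $\mathcal L(\hat\Omega)\le2\lambda_nN(\Omega)$ with probability at least $1-1/p$.*

*(b) Let $M\ge3$ and $M_1\ge16$. For every estimator there is a jointly Gaussian law satisfying (A1) and (C3), with $\Omega^{(1)}=\dots=\Omega^{(K)}$ and $M_n\le M$, under which $\mathcal L(\hat\Omega)\ge c\theta_*$ with probability at least $1-2p^{-1/8}$.*

Hence, when $M_1M^2\le K$, program (2) is minimax rate optimal over $N(\Omega)\le M$. When the matrices differ across groups, $M_n$ no longer governs the error.

**Proposition 1.** *Let $K\to\infty$, $p=\lceil e^{K^2}\rceil$ and $m=K^{11}$. There are finite families of jointly Gaussian laws with the following properties.*

*(i) Conditions (C1)–(C4) of CLLX hold with $M_0=3$ and $M_1=8$. The value of $M_n$ is constant over each family and is at most 2.*

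*(ii) The $K$ measurements of each gene are mutually independent.*

*(iii) The $K$ precision matrices have a common support, and their nonzero entries have magnitude at least $\theta=c(KL/n)^{1/2}$.*

*(iv) The worst-case error probability of every graph estimator tends to 1. So does the worst-case probability of $\mathcal L(\hat\Omega)\ge\theta/2$, for every $\hat\Omega$.*

**Remark 1:** The ratio of this $\theta$ to (1) diverges. So Theorems 1 and 3 of CLLX do not hold as stated, and no other estimator satisfies their conclusions. Their display (S2) ranks the groups by a quantity that depends on two summation indices, and then uses one ranking for all index pairs. Theorem 1(a) gives a valid replacement under (4).

### 3.2 Graphical Structure Recovery

For a class $\mathcal P$ of laws, let $R(\mathcal P)=\inf_{\hat{\mathcal E}}\sup_{P\in\mathcal P}P(\hat{\mathcal E}\ne\mathcal E)$. We consider three classes, all satisfying (A1) and (A2):

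- $\mathcal H$ requires (C3) and $N(\Omega)\le M$.
- $\mathcal G$ requires (G) and maximum degree at most $s$.
- $\mathcal C$ requires (C3) and maximum degree at most $s$.

The upper bounds below allow the $K$ supports to differ. The lower bounds hold even when the supports coincide.

**Theorem 2.** *Assume (4), $M\ge3$ and $M_1\ge16$. If $\theta\ge C\theta_*$, then $R(\mathcal H)\le1/p$. If $\theta\le c\theta_*$, then $R(\mathcal H)\ge1-2p^{-1/8}$, even over jointly Gaussian laws with identical precision matrices.*

The next result has no restriction on $K$. Put
$$K_*=\max\Big\{1,\frac K{s\Lambda}\Big\},\qquad \psi=\frac L{K_*}+\Big(\frac L{K_*}\Big)^{1/2},\qquad\theta_0=\frac1{15360}.$$

**Theorem 3.** *(a) Suppose $2\le s\le\min(\sqrt p,\kappa^2/\theta^2)$ and $\theta\le\theta_0$. If $m\theta^2\le c\psi$, then $R(\mathcal G)\ge1-2p^{-1/8}$.*

*(b) Suppose $m\ge8s$ and $m\theta^2\ge C\psi$. Then (3) with $\tau=\theta^2/(8\kappa^2)$ recovers $\mathcal E$ with probability at least $1-1/p$, uniformly over $\mathcal G$.*

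**Remark 2:** Since $\sum_i|\omega_{ij}|_w^2\le\kappa^2$, no degree exceeds $\kappa^2/\theta^2$. That restriction in part (a) therefore loses nothing.

**Remark 3:** The proof of (b) also works with $K_*=K$ for independent groups, and with $K_*=K/\Lambda$ for a Kronecker covariance. So the factor $s$ is the cost of giving up the Kronecker structure.

Finally, we drop both joint normality and (4).

**Theorem 4.** *Fix $s\ge1$, $\theta\le1/2$ and $M_1\ge7$, and let $K\ge2$.*

*(a) If $m\le L/\{2\log(2K)\}$, then $R(\mathcal C)\ge1-e^{-\sqrt p/5}$.*

*(b) If $m\ge C(1+L/\log K)$, where $C=C(\kappa,s,\theta,M_1)$, then $R(\mathcal C)\le1/p$.*

With a large but fixed number of subjects, $O(\log p)$ groups suffice under (G) with fixed $\Lambda$. Under (C3) alone, a power of $p$ is needed.

## 4. DISCUSSION

The example behind Theorems 1(b) and 2 has a simple interpretation. Each subject has a latent effect that loads with weight $r^{-1/2}$ on each of $r$ genes in a pathway, in many tissues. No cross-tissue correlation exceeds $1/r$. However, a hub gene's regression on the pathway adds up the loadings. The hub's residual then carries the same latent effect in all these tissues, and pooling cannot average it away.

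Several questions remain. The search (3) takes time exponential in $s$. The constants in Theorem 4(b) depend on $s$ and $\theta$, so the threshold under (C3) for growing degree outside (4) is not determined. Proposition 1 uses dependent groups. It makes no claim about independent groups or about Theorem 2 of CLLX.

## S.1. PROOFS OF THEOREMS

**Proof of Lemma 1.** Write $X_i^{(k)}=a_k'g$ and $(\Omega^{(k)}X^{(k)})_j=b_k'g$, with $g$ standard Gaussian. Let $\Gamma_a,\Gamma_b$ be the Gram matrices of the $a_k$ and the $b_k$. Then $\|\Gamma_a\|_2\le\kappa\Lambda$ and $(\Gamma_b)_{kk}=\omega_{jj}^{(k)}\le\kappa$.

For a unit vector $u$, put $A=\sum_ku_ka_kb_k'$. Then
$$\mathsf{Var}(u'Z_{ij})=\mathsf{Var}(g'Ag)\le2\|A\|_F^2=2u'(\Gamma_a\circ\Gamma_b)u\le2\kappa^2\Lambda.$$
The last step holds because the Schur product $(\kappa\Lambda I-\Gamma_a)\circ\Gamma_b$ is positive semidefinite. □

All the jointly Gaussian lower bounds come from the next lemma. Its random signs follow the mixture method of Ingster and Suslina (2003).

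**Lemma 2.** *Let $r\le\sqrt p$ and $\lambda$ be positive integers with $r\theta^2\le\theta_0^2$, and let $c_1=1/(8\cdot192^2)$. Assume one of the following:*

*(I) $h=r\lambda$, $G=\lceil K/h\rceil$ and $m\theta^2\le c_1\max\{L/G,(L/G)^{1/2}\}$.*

*(II) $\lambda\ge2$, $h=r(\lambda-1)$, $G=\lceil K/h\rceil$ and $m\theta^2\le c_1L/G$.*

*Then there is a finite family $\mathcal P$ with $R(\mathcal P)\ge1-2p^{-1/8}$. Its laws satisfy (G) with $\Lambda=\lambda$. Under each law, the $\Omega^{(k)}$ have eigenvalues in $[1/2,3/2]$, a common support of degree at most $r+1$, and nonzero entries of magnitude at least $\theta$. In case (II) they are identical and $M_n\le3\sqrt r$.*

**Proof.** *Step 1: one block.* Consider the genes $\{1,2\}\cup A$, where $A=\{3,\dots,r+2\}$. Split the groups into $G$ bundles of size at most $h$, and let $g(k)$ be the bundle containing $k$. Choose unit vectors $v_k$ as follows.

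- In case (I), $v_k=e_a$ for some $a\in A$, with each $a$ used at most $\lambda$ times per bundle.
- In case (II), $v_k=r^{-1/2}\mathbf 1_A$.

Let $H$ be a symmetric matrix with entries $\pm1$ on $A\times A$, zero elsewhere, and $\|H\|_2\le\sqrt{2r}$. A principal submatrix of a Sylvester–Hadamard matrix of order less than $2r$ provides one. Set $z=e_1+e_2$, $\delta=192\theta$ and $\eta=2\delta$, so that $\eta\sqrt r\le1/40$. Define
$$\Omega_0^{(k)}=I+\tfrac18(zv_k'+v_kz')+\eta(z\mathbf 1_A'+\mathbf 1_Az'+H).$$
Its $(1,2)$ entry is zero, and every other entry above the diagonal has magnitude at least $\eta$. Also,
$$\|\Omega_0^{(k)}-I\|_2\le\sqrt2/8+2\eta\sqrt{2r}\le1/4.$$

For $\xi\in\{-1,0,1\}^G$, generate
$$X^{(k)}=v_kW_{g(k)}+Y^{(k)},\qquad W_g\sim N\big(0,\tfrac12(1+\xi_g\delta)\big),\qquad Y^{(k)}\sim N\big(0,(\Omega_0^{(k)})^{-1}-\tfrac12v_kv_k'\big),$$
with all $W_g$ and $Y^{(k)}$ independent. The covariance of $Y^{(k)}$ is positive definite and does not depend on $\xi$. By the Sherman–Morrison formula, $X^{(k)}$ has precision matrix
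$$\Omega_0^{(k)}-t_ky_ky_k',\qquad y_k=\Omega_0^{(k)}v_k,\qquad t_k=\frac{\xi_{g(k)}\delta}{2+\xi_{g(k)}\delta\,v_k'y_k}.$$

Suppose $\xi_{g(k)}=\pm1$. Then $\delta/3\le|t_k|\le3\delta/5$. Since $|y_k|_2\le5/4$, the perturbation has spectral norm at most $\delta\le1/80$. So the eigenvalues stay in $[1/2,3/2]$, and the existing edges keep magnitude at least $\eta-\delta\ge\theta$.

The first two coordinates of $y_k$ are at least $1/8$. Hence the new $(1,2)$ entry has magnitude at least $\delta/192=\theta$.

*Step 2: dependence.* In case (I), each gene's correlation matrix is block diagonal after reordering, with blocks of size at most $\lambda$. Its norm is therefore at most $\lambda$.

In case (II), $\mathsf{Var}(W_g)\le2/3\le\mathsf{Var}(X_a^{(k)})$. So cross-group correlations lie in $[0,1/r]$ within a bundle and vanish between bundles. The norm is at most $1+(h-1)/r\le\lambda$. In this case we also have $M_n\le\frac32\sqrt{r+2}\le3\sqrt r$.

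*Step 3: many blocks.* Take $J=\lfloor p/(r+2)\rfloor$ independent blocks, and let all remaining variables be independent $N(0,1)$. Then $J\ge\sqrt p/3$ and $\log J\ge L/4$.

Under $P_0$, every block has $\xi=0$. Under $P_{b,\xi}$, block $b$ has $\xi\in\{\pm1\}^G$ and the other blocks have $\xi=0$. The graph $\mathcal E_b$ of $P_{b,\xi}$ does not depend on $\xi$, and these $J$ graphs are distinct.

Put $x=\delta^2$. We compute likelihood ratios on the space of all the $W$'s and $Y$'s, where only the $W$'s of block $b$ contribute. If $f_u$ is the $N(0,(1+u)/2)$ density, then $\int f_uf_{u'}/f_0=(1-uu')^{-1/2}$.

If $m\theta^2\le c_1L/G$, let $P_b=P_{b,\mathbf 1}$ and let $\mathcal P$ consist of these $J$ laws. In case (II), the $K$ precision matrices are then identical. We have
$$\mathsf E_0(dP_b/dP_0)^2=(1-x)^{-mG/2}\le e^{Gmx}\le e^{L/8}.$$

Otherwise we are in case (I), with $mx\le(L/G)^{1/2}/8$. Let $\mathcal P$ consist of all the $P_{b,\xi}$, and let $P_b$ be their uniform mixture over $\xi$. Then
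$$\mathsf E_0\Big(\frac{dP_b}{dP_0}\Big)^2=\Big\{\frac{(1-x)^{-m/2}+(1+x)^{-m/2}}2\Big\}^G=\Big\{(1-x^2)^{-m/4}\cosh\Big(\frac m2\operatorname{artanh}x\Big)\Big\}^G.$$
Using $\cosh y\le e^{y^2/2}$, this is at most $e^{Gm^2x^2}\le e^{L/8}$.

In both cases the second moment is at most $\sqrt J$. Two applications of Cauchy–Schwarz give
$$\frac1J\sum_bP_b(\hat{\mathcal E}=\mathcal E_b)\le\frac{J^{1/4}}J\sum_bP_0(\hat{\mathcal E}=\mathcal E_b)^{1/2}\le J^{-1/4}\le2p^{-1/8}.\qquad\square$$

**Proof of Theorem 1.** (a) We first show that the true matrices are feasible. Fix $i,j$ and a unit vector $u$, and let $V=u'Z_{ij}$. Then $\mathsf EV=0$ and $\mathsf EV^2\le M_1$.

Each $Z_{ij}^{(k)}$ is a centered product of two Gaussian variables with variances at most $\kappa$. The triangle inequality for the subexponential norm gives $\mathsf Ee^{|V|/A}\le2$ with $A=C\sqrt K$.

Let $b=4A\log(eK)$ and $|t|\le1/b$. Splitting at $|V|=b$ gives
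$$V^2e^{|tV|}\le eV^2+32A^2(eK)^{-2}e^{|V|/A}.$$
Therefore $\mathsf Ee^{tV}\le1+t^2\mathsf E(V^2e^{|tV|})\le e^{CM_1t^2}$.

By (4), we may take $t=c\{L/(mM_1)\}^{1/2}$. Chernoff's bound then shows that the sample mean of $V$ exceeds $\frac12C_0(M_1L/m)^{1/2}$ with probability at most $p^{-5}$, for $C_0$ large. Take a union bound over $i,j$ and over a $1/2$-net of the unit sphere with at most $5^K\le p^2$ points.

The sample mean of $Z_{ij}^{(k)}$ is $(\hat\Sigma^{(k)}\Omega^{(k)}-I)_{ij}$. So, with probability at least $1-1/p$, every $B_j$ is feasible in (2). On this event, $N(\hat B_j)\le N(\Omega)$ for all $j$.

For $p\times K$ matrices $\Delta$ and $B$, Cauchy–Schwarz with the optimal $\pi$ gives
$$\sum_k\Big(\sum_a\Delta_{ak}B_{ak}\Big)^2\le N(B)^2\sum_k\sum_a\pi_a\Delta_{ak}^2\le N(B)^2\max_a\sum_k\Delta_{ak}^2. \tag{S1}$$
Within each group, with $\omega_{\cdot i}$ the $i$-th column of $\Omega$ and $\hat\beta$ the estimated $j$-th column,
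$$\hat\beta_i-\omega_{ij}=\omega_{\cdot i}'(\hat\Sigma\hat\beta-e_j)-(\hat\Sigma\omega_{\cdot i}-e_i)'\hat\beta.$$
By (S1), each term on the right has $|\cdot|_w$ norm at most $\lambda_nN(\Omega)$.

(b) Let $\theta\le c\theta_*$. Apply Lemma 2(II) with $r=\min(\lfloor M^2/9\rfloor,K)$ and $\lambda=\lfloor M_1/8\rfloor$. By (4), $r\le L\le\sqrt p$ and $r\theta^2\le c^2KL/m\le c^2$. Moreover,
$$G\le C\max\{1,K/(M_1M^2)\}=CL/(m\theta_*^2).$$
So the hypotheses of the lemma hold for small $c$. The resulting laws have $N(\Omega)=M_n\le M$. They satisfy (C3) by Lemma 1 with $\kappa=2$.

Whenever $\mathcal L(\hat\Omega)<\theta/2$, thresholding $|\hat\omega_{ij}|_w$ at $\theta/2$ recovers the graph. Taking $\theta=c\theta_*$ proves the claim. □

**Proof of Proposition 1.** Apply Lemma 2(I) with $r=K$, $\lambda=1$ and $\theta^2=c_1L/m$. Here $G=1$ and $r\theta\to0$. The lemma and thresholding give (ii)–(iv).

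The laws $P_{b,\mathbf 1}$ differ by permutations of the genes, so they share one value of $M_n$. Each $y_k$ is a column of $\Omega_0^{(k)}$, which gives $M_n\le(1+\delta)\{5/4+\eta(r+2)\}\le2$ for large $K$.

Condition (C1) of CLLX holds with their exponent $a=4$, because $K=o(L)$ and $L=o\{n/(K^8\log^2n)\}$. The condition numbers are at most 3, which is (C2). Lemma 1 gives (C3), and the equal sample sizes give (C4). □

The analysis of (3) needs two more lemmas. The first concerns a single group. Write $\sigma^2(T)=\mathsf{Var}(X_j\mid X_T)$.

**Lemma 3.** *Let $T\subset U$, $j\notin U$ and $|U|\le m/4$. Put $a=|U\setminus T|$, $b=\log\{\sigma^2(T)/\sigma^2(U)\}$ and $V=\ell(T)-\ell(U)-b$. Then*
$$\mathsf Ee^{tV}\le\exp\{Ct^2(b/m+a/m^2)\}\qquad\text{for }|t|\le cm.$$

**Proof.** We may assume $a\ge1$. Let $\epsilon_T,\epsilon_U\in\mathbb R^m$ be the population regression residuals of the $m$ subjects, scaled to unit variance. Let $\Pi_T$ project onto the orthogonal complement of the data columns in $T$, and put $\nu=m-|T|$. Then
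$$V=2\Delta-(\log F-\mathsf E\log F),\qquad e^{2\Delta}=\frac{|\Pi_T\epsilon_T|_2^2}{|\Pi_T\epsilon_U|_2^2},\qquad F=\frac{|\Pi_U\epsilon_U|_2^2}{|\Pi_T\epsilon_U|_2^2}.$$

Since $\epsilon_U$ is independent of the columns in $U$, we have $F\sim\mathrm{Beta}(\alpha,a/2)$ with $\alpha=(\nu-a)/2\ge3m/8$. For $|t|\le\alpha/2$, the second derivative of $\log\mathsf EF^t$ is
$$\sum_{i\ge0}\{(\alpha+t+i)^{-2}-(\alpha+a/2+t+i)^{-2}\}\le Ca/m^2.$$
So the centered $\log F$ satisfies the required bound.

The pair $(\epsilon_T,\epsilon_U)$ is independent of the columns in $T$. Hence $e^{2\Delta}$ has the law of $\sum_{i\le\nu}g_i^2/\sum_{i\le\nu}\tilde g_i^2$, for independent standard normal pairs $(g_i,\tilde g_i)$ with correlation $e^{-b/2}$. In particular, $\Delta$ is symmetric.

Put $q=1-e^{-b}\le\min(1,b)$. If $q=0$, then $\Delta=0$. Otherwise, for $x>0$ and $u=\sinh x/(2q)$,
$$\mathsf E\exp\{u(e^{-x}g_1^2-e^x\tilde g_1^2)\}=(1+4u\sinh x-4u^2q)^{-1/2}=(1+q^{-1}\sinh^2x)^{-1/2}.$$
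By Markov's inequality, $\mathsf P(\Delta>x)\le(1+q^{-1}\sinh^2x)^{-\nu/2}$.

Considering the cases $x\le\sqrt q$, $\sqrt q<x\le1$ and $x>1$ shows that $\log(1+q^{-1}\sinh^2x)\ge\frac12\min(x^2/q,x)$. Thus
$$\mathsf P(|\Delta|>x)\le2e^{-\nu x^2/(4q)}+2e^{-\nu x/4}.$$
For $|t|\le\nu/8$, symmetry and termwise integration give
$$\mathsf Ee^{t\Delta}=1+\int_0^\infty t\sinh(tx)\,\mathsf P(|\Delta|>x)\,dx\le e^{4qt^2/\nu}+\frac{2t^2}{\nu^2/16-t^2}\le e^{Ct^2(b/m+1/m^2)}.$$
Cauchy–Schwarz combines the two parts of $V$. □

**Lemma 4.** *Assume (A1), (A2), maximum degree at most $s$, and $m\ge8s$. Let $\mathbf X_U^{(k)}$ be the data of group $k$ on the genes in $U$. Suppose that, for all $|U|\le2s+1$ and all measurable $f_k\ge0$,*
$$\mathsf E\prod_kf_k(\mathbf X_U^{(k)})\le\prod_k\{\mathsf Ef_k(\mathbf X_U^{(k)})^D\}^{1/D}. \tag{S2}$$
*If $m\theta^2\ge C\{DL/K+(DL/K)^{1/2}\}$, then (3) with $\tau=\theta^2/(8\kappa^2)$ recovers $\mathcal E$ with probability at least $1-1/p$.*

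**Proof.** Fix $j$ and a candidate $T\ne S=S_j$. Let $a=|S\setminus T|$, $a'=|T\setminus S|$ and $d=a+a'$. Put $b_k=\log\{\sigma_k^2(T)/\sigma_k^2(S)\}$. Bars denote averages over $k$.

In each group, the regression coefficients of gene $j$ are $-\omega_{lj}/\omega_{jj}$ and the residual variance is $1/\omega_{jj}$. Also, $\mathsf{Cov}(X_{S\setminus T}\mid X_T)\succeq I/\kappa$. Hence
$$e^{b_k}\ge1+\kappa^{-2}\sum_{l\in S\setminus T}(\omega_{lj}^{(k)})^2.$$
The last term is at most 1, so $\bar b\ge a\theta^2/(2\kappa^2)=4a\tau$.

Let $V_k=\ell_k(T)-\ell_k(S)-b_k$. The criterion at $T$ minus the criterion at $S$ equals $\bar b+\bar V+\tau(a'-a)$. This is positive unless $\bar V\le-(\bar b+d\tau)/2$.

Apply Lemma 3 to $T\subset S\cup T$ and to $S\subset S\cup T$, noting that $\sigma_k^2(S\cup T)=\sigma_k^2(S)$. By Cauchy–Schwarz,
$$\mathsf Ee^{-tV_k}\le\exp\{Ct^2(b_k/m+d/m^2)\}\qquad\text{for }0\le t\le cm.$$
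Now (S2), with $U=S\cup T\cup\{j\}$ and $f_k=e^{-tV_k/D}$, gives
$$\mathsf P\Big(\bar V\le-\frac{\bar b+d\tau}2\Big)\le\exp\Big[-\frac KD\Big\{\frac{t(\bar b+d\tau)}2-Ct^2\Big(\frac{\bar b}m+\frac d{m^2}\Big)\Big\}\Big].$$
Take $t=c\min(m,m^2\tau)$ with $c$ small. The bound is then at most $\exp\{-Ktd\tau/(4D)\}$, which is at most $p^{-4d}$ by the assumption on $m\theta^2$.

For each $j$ and $d$ there are at most $p^d$ candidates. The total error probability is therefore at most $p\sum_{d\ge1}p^{-3d}\le1/p$. □

By Hölder's inequality, (S2) always holds with $D=K$. For independent groups it holds with $D=1$.

**Proof of Theorem 2.** The family used for Theorem 1(b) lies in $\mathcal H$, which proves the lower bound.

If $M_1M^2\le K$, threshold the estimator of Theorem 1(a) at $\theta/2$. Otherwise $m\theta^2\ge C^2L$. If $\theta>\kappa$, the graph is empty. If $\theta\le\kappa$, the degree is at most $s=\lfloor\kappa^2/\theta^2\rfloor\le m/8$, and Lemma 4 applies with $D=K$. □

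**Proof of Theorem 3.** (a) Apply Lemma 2(I) with $r=\min(s-1,\lfloor\theta_0^2/\theta^2\rfloor)$ and $\lambda=\lfloor\Lambda\rfloor$. Since $s\ge2$, $\theta\le\theta_0$ and $s\le\kappa^2/\theta^2$, we have $r\ge cs$. Hence $G\le CK_*$, and the condition of the lemma follows from $m\theta^2\le c\psi$.

(b) We use Theorem 1(i) of Chen, Dafnis and Paouris (2015), a form of the Brascamp–Lieb inequality. It concerns centered jointly Gaussian vectors $Y_1,\dots,Y_K$ whose joint covariance is at most $D$ times its block diagonal part, in the positive semidefinite order. For these, $\mathsf E\prod_kf_k(Y_k)\le\prod_k\{\mathsf Ef_k(Y_k)^D\}^{1/D}$ for all measurable $f_k\ge0$.

For $|U|\le2s+1$ and any real numbers $x_{ak}$,
$$\mathsf{Var}\Big(\sum_{a\in U}\sum_kx_{ak}X_a^{(k)}\Big)\le|U|\,\kappa\Lambda\sum_{a,k}x_{ak}^2\le3\kappa^2s\Lambda\sum_k\mathsf{Var}\Big(\sum_{a\in U}x_{ak}X_a^{(k)}\Big).$$
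The same comparison holds for $m$ independent subjects. So (S2) holds with $D=\min(K,3\kappa^2s\Lambda)$, for which $K/D\ge K_*/(3\kappa^2)$. Lemma 4 completes the proof. For a Kronecker covariance the comparison holds with $D=\Lambda$, which gives Remark 3. □

**Proof of Theorem 4.** The coupling in (a) and the medians in (b) adapt devices from heavy-tailed mean estimation; see Devroye, Lerasle, Lugosi et al. (2016).

(a) Split the genes into $\lfloor p/2\rfloor$ independent pairs. A leftover gene is independent $N(0,1)$ in every group. Give each pair a status $x\in\{0,1\}$. Let $\phi_x$ be the centered bivariate normal density whose precision matrix has unit diagonal and off-diagonal entry $x\theta$.

The Kullback–Leibler divergence $\mathrm{KL}(\phi_0\|\phi_1)$ is $-\frac12\log(1-\theta^2)<1/2$. Pinsker's inequality gives $\int\min(\phi_0,\phi_1)\ge1/2$. Let $q$ be the density proportional to $\min(\phi_0,\phi_1)$, so that $q\le2\phi_x$. With $\varepsilon=1/(2K)$, define the density
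$$q_x=(\phi_x-\varepsilon q)/(1-\varepsilon).$$

For each subject and pair, draw an independent indicator $\zeta\sim\mathrm{Bernoulli}(\varepsilon)$. Given $\zeta$, draw the $K$ groups independently, from $q$ if $\zeta=1$ and from $q_x$ if $\zeta=0$. Each $X^{(k)}$ is then exactly Gaussian. Conditions (A1) and (A2) hold, and the degree is at most one.

To check (C3), write $Z=Z_{ij}^{(1)}$, so that $\mathsf EZ^2=\Sigma_{ii}\omega_{jj}+I(i=j)\le7/3$. Conditioning on the indicators gives
$$\mathsf{Cov}(Z_{ij})=\mathsf E\{\mathsf{Var}(Z\mid\zeta)\}\,I+\mathsf{Var}\{\mathsf E(Z\mid\zeta)\}\,\mathbf 1\mathbf 1'.$$
If $i,j$ do not belong to one pair, then $\mathsf E(Z\mid\zeta)=0$, since all the densities are even. Otherwise, $\mu=\mathsf E(Z\mid\zeta=1)$ satisfies $\mu^2\le2\mathsf EZ^2$, and
$$K\,\mathsf{Var}\{\mathsf E(Z\mid\zeta)\}=K\varepsilon\mu^2/(1-\varepsilon)\le2\mathsf EZ^2.$$
Hence $\|\mathsf{Cov}(Z_{ij})\|_2\le3\mathsf EZ^2\le7$.

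Now let the statuses be independent fair bits, and reveal all the indicators. If all $m$ indicators of a pair equal one, its status is independent of the data. The probability of exact recovery is therefore at most $(1-\varepsilon^m/2)^{\lfloor p/2\rfloor}$. The assumption on $m$ gives $\varepsilon^m\ge p^{-1/2}$, so this is at most $e^{-\sqrt p/5}$.

(b) In this part, constants may depend on $\kappa,s,\theta,M_1$.

*Step 1: covariances of products.* Let $A_k=I-\Omega^{(k)}/\kappa$ and $Q_k=\kappa^{-1}\sum_{0\le i<d}A_k^i$. Then
$$\|A_k\|_2\le1-\kappa^{-2},\qquad\|Q_k\|_2\le\kappa,\qquad X^{(k)}=Q_k\Omega^{(k)}X^{(k)}+A_k^dX^{(k)}.$$
For every $k$, row $b$ of $Q_k$ is supported within graph distance $d$ of $b$, a set of at most $(s+1)^d$ genes. So, for a unit vector $u$, (C3) and the triangle inequality give
$$\mathsf{Var}^{1/2}\Big(\sum_ku_kX_a^{(k)}X_b^{(k)}\Big)\le\kappa(s+1)^d\sqrt{M_1}+C\sqrt K(1-\kappa^{-2})^d.$$
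Take $d=\lceil\log K/\{4\log(s+1)\}\rceil$. The covariance matrix of $(X_a^{(k)}X_b^{(k)})_{k\le K}$ then has norm at most $CK^{1-\alpha}$, for some constant $\alpha>0$.

*Step 2: a polynomial criterion.* For $|T|\le s$ and distinct $j,l\notin T$, let
$$f(j,l,T)=K^{-1}\sum_k\big\{\det\Sigma_{TT}^{(k)}\cdot\mathsf{Cov}(X_j^{(k)},X_l^{(k)}\mid X_T^{(k)})\big\}^2.$$
If $T\supseteq S_j$, then $f=0$ for all $l$. Otherwise, the vector of conditional covariances indexed by $l\in S_j\setminus T$ equals $\mathsf{Cov}(X_{S_j\setminus T}\mid X_T)$ times the omitted regression coefficients. By (A1) and (A2), some $l$ then has $f\ge f_0=\kappa^{-2s-4}\theta^2$.

*Step 3: estimating the criterion.* Each summand of $f$ is a squared minor of $\Sigma^{(k)}$, and hence a polynomial of degree at most $2s+2$. In each monomial, replace the factors $\Sigma_{ab}^{(k)}$ by products $X_a^{(k)}X_b^{(k)}$ from distinct subjects, using the same subjects for all $k$. This gives an unbiased estimator of $f$ from $2s+2$ subjects.

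Given all subjects but one, each averaged monomial is linear in a vector of the kind treated in Step 1. Its coefficient vector has expected squared length at most $C/K$. By the Efron–Stein inequality, the estimator has variance at most $CK^{-\alpha}$.

Let $\hat f$ be the median of $\nu=\lfloor m/(2s+2)\rfloor$ independent copies. For $K$ larger than a constant $K_0$, Chebyshev's inequality gives
$$\mathsf P(|\hat f-f|\ge f_0/2)\le2^\nu(CK^{-\alpha})^{\nu/2}\le K^{-\alpha\nu/4}\le p^{-2s-3},$$
where the last step uses the assumption on $m$.

There are at most $p^{2s+2}$ triples $(j,l,T)$. So, with probability at least $1-1/p$, every $S_j$ is the smallest set $T$ with $\max_l\hat f(j,l,T)<f_0/2$. For $K\le K_0$, Lemma 4 with $D=K$ gives the result. □
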